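# On the Limits of Model Sharding for Wide Nonlinear Layers with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral model sharding gives each federated client a random low-rank version of a layer. Korzhenkov and Louizos derived two strategies for it: one is unbiased for the weight matrix, and the other recovers it from $C$ clients with squared error $O(1/C)$. We determine how much of these guarantees can hold for the *output* of a neuron in the next layer. Our setting is a wide rectifier layer with orthonormal rows, Gaussian inputs and outgoing weights of finitely many magnitudes. A client may compute any function of a fixed fraction of the input directions, and the width tends to infinity first. We find the exact optimal variance of asymptotically unbiased sub-models. For a ReLU neuron it is infinite at every keep ratio below one. For the same neuron, the best average of $C$ i.i.d. sub-models has squared error of order $(\log C)^{-3/2}$, and we compute the leading constant. Choosing the sub-models jointly, with unbounded multipliers, does not change this order.

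## 1 Introduction

Devices in federated learning are often too weak to train a full model. In spectral model sharding, the server therefore sends each client only $n$ of the $N$ terms of the singular value decomposition (SVD) of a weight matrix $W$ [1, 2]. Korzhenkov and Louizos [3] obtained the sampling probabilities from two optimization problems. Their *Unbiased* strategy minimizes the Frobenius error subject to $\mathbb E\hat W=W$. Their *Collective* strategy minimizes the error of the average over $C$ clients.

Both criteria concern a single linear map. A client, however, computes its loss from the output of a nonlinear network. One would like this output to be unbiased, or at least correct on average over the clients. This might seem to be a matter of better subspaces, better multipliers, or a correction in the later layers.

In this work, we allow all these modifications at once. We consider a wide layer with Gaussian inputs, followed by one more neuron. For a rectifier layer with orthonormal rows and finitely many outgoing magnitudes, we obtain three results in the limit $N\to\infty$ with $n/N\to r<1$.

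1. The optimal unbiased variance is an explicit function of the Frobenius discrepancy of [3]. It is infinite unless the activation of the last neuron is an entire function.
2. For a ReLU neuron, the optimal collective error is asymptotic to an explicit multiple of $(\log C)^{-3/2}$. Squared error $\varepsilon$ thus takes $\exp(\Theta(\varepsilon^{-2/3}))$ clients, whereas $O(1/\varepsilon)$ suffice for the weights.
3. The same order is necessary for an arbitrary sum of $C$ sub-models. When the outgoing magnitudes are equal, coordination improves the leading constant by at most a factor $2^{3/2}$.

For ReLU networks, the infinite variance and the order of the i.i.d. error also hold for well-conditioned weight matrices with outgoing weights of comparable size.

## 2 Related Works

FedHM [1] truncates the SVD, while PriSM [2] samples its terms according to a power of the singular values. Sampling in proportion to the singular values, as in the Unbiased strategy [3], appeared earlier for gradient compression [4]. Its error is optimal among all unbiased matrices of rank $n$, by the duality bound of Benzing et al. [5]; see Barnes et al. [6]. This guarantee for the weights therefore cannot be improved. Recent work treats repeated matrix-vector products [7]. We also use duality, but in a space of nonlinear functions.

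Manita et al. [8] showed that a combination of dropout networks can match any network in expectation, and Yao [9] used their identity to obtain approximation rates. The identity requires the full mask to have positive probability, which a hard capacity limit excludes. Unbiased estimation of a nonlinear function under Gaussian noise is classical [10], and our unbiased construction is a deconvolution of this kind. Our contribution there is that no choice of subspaces does better.

An average of sub-models is a sum of $n$-variate ridge functions. Geuchen et al. [11] found the sharp rates of such sums on Sobolev classes in fixed dimension. Those rates are polynomial in $C$, with constants depending on the dimension. Depth separation results [12–15] work in high dimension but concern $n=1$. The closest of them treat a ReLU of a quadratic form [14] and radial functions under the Gaussian measure [15]. Neither line of work covers $n=rN$, where one sub-model can already be a wide and deep network. We are not aware of earlier sharp bounds in this regime.

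## 3 Method

### 3.1 Preliminaries

Let $x\sim\mathcal N(0,I_N)$. Norms and inner products of functions are those of $L^2$ under the standard Gaussian law, and $h_k$ are the orthonormal Hermite polynomials. The network is
$$
f(x)=g(S(x)),\qquad S(x)=\sum_{i=1}^N a_i\,\sigma(w_i^Tx),
$$
where $w_i$ are the rows of the sharded matrix $W\in\mathbb R^{N\times N}$.

**Activations.** We assume
$$
\sigma(t)=\sqrt{1-\theta}\,t+\sqrt\theta\,\varphi(t),\qquad 0<\theta\le1,
$$
where $\varphi$ is even and Lipschitz, with Gaussian mean 0 and variance 1. After centering and scaling, ReLU, GELU and SiLU have this form. For ReLU, $\theta=(\pi-2)/(2\pi-2)\approx0.267$.

The function $g=\sum_kg_kh_k$ is continuous and has polynomial growth. Its *dual activation* [16] $\kappa$ and the numbers $\gamma_k\ge0$ are defined by
$$
\kappa(z)=\sum_kg_k^2z^k,\qquad \kappa(1-\theta+\theta z)=\sum_k\gamma_kz^k .
$$

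**Weights.** Except in Sec. 3.3, the rows $w_i$ are orthonormal and the neurons form $J$ groups. Group $j$ has $\nu_jN$ neurons with $a_i=\pm b_j/\sqrt N$. The signs are arbitrary, the positive numbers $\nu_j,b_j$ are fixed, and the shares $p_j=\nu_jb_j^2$ sum to one.

For ReLU, row norms can be absorbed into $a$. The model then includes $W=\operatorname{diag}(\lambda)V^T$, with $V$ orthogonal, $J$ distinct singular values and outgoing weights of equal magnitude. In that case $|a_i|\propto\lambda_i$.

**Sub-models.** Fix a keep ratio $0<r<1$ and let $n=\lceil rN\rceil$. A *sub-model* is any square-integrable function of $\hat Wx$, for any matrix $\hat W$ of rank at most $n$. The matrix need not come from the SVD, and the computation after it is unrestricted. A random sub-model $\hat f$ is sampled independently of $x$ and satisfies $\mathbb E\|\hat f\|^2<\infty$. Its law may depend on the whole network.

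### 3.2 Sampling Distribution

We first describe the sub-models that turn out to be optimal. Write $S=\sqrt{1-\theta}\,L+\sum_j\sqrt{\theta p_j}\,Y_j$, where
$$
L=\sum_ia_iw_i^Tx,\qquad Y_j=p_j^{-1/2}\sum_{i\in\text{group }j}a_i\varphi(w_i^Tx).
$$
Expanding in multi-indices $m=(m_1,\dots,m_J)$ gives
$$
f=\sum_mF_m(L)\,h_m(Y),\qquad h_m(Y)=\prod_jh_{m_j}(Y_j).
$$
The feasible inclusion probabilities form the set
$$
\mathcal P=\Big\{\boldsymbol\pi\in[0,1]^J:\ \sum_j\nu_j\pi_j\le r\Big\},
$$
and we write $\boldsymbol\pi^m=\prod_j\pi_j^{m_j}$.

Given a positive $\boldsymbol\pi\in\mathcal P$, the server draws a uniform subset $\mathcal I_j$ of $\lfloor\pi_j\nu_jN\rfloor-1$ neurons from each group. It spends one more direction on $L$. The client computes
$$
\hat f=\sum_m\omega_m\,\boldsymbol\pi^{m/2}F_m(L)\,h_m(U),\qquad U_j=(\pi_jp_j)^{-1/2}\sum_{i\in\mathcal I_j}a_i\varphi(w_i^Tx),\tag{1}
$$
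where $\omega_m$ are auxiliary multipliers. Here $g$ is truncated to a finite Hermite degree, which may grow slowly with $N$.

The component with index $m$ behaves like a term of [3] with inclusion probability $\boldsymbol\pi^m$. Informally, it describes interactions of $|m|$ neurons, all of which must be present.

#### 3.2.1 Unbiased Estimator

A sequence of random sub-models is *asymptotically unbiased* if $\|\mathbb E\hat f-f\|\to0$ as $N\to\infty$. Let
$$
\Delta=\min_{\boldsymbol\pi\in\mathcal P}\sum_jp_j(\pi_j^{-1}-1)>0 .
$$
This is the optimal Frobenius discrepancy of [3] for singular values $|a_i|$. The minimizer is $\pi_j=\min(1,cb_j)$, with $c$ chosen to use the whole budget.

**Theorem 3.1.** *In the setting of Sec. 3.1, every asymptotically unbiased sequence satisfies*
$$
\liminf_{N\to\infty}\mathbb E\|\hat f-f\|^2\ \ge\ \kappa(1+\theta\Delta)-\kappa(1).
$$
*If the right-hand side is finite, Eq. (1) attains it with the probabilities above and $\omega_m=\boldsymbol\pi^{-m}$. It is infinite unless $g$ extends to an entire function.*

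*Proof.* See Sec. A.2. ∎

In particular, the variance diverges at every $r<1$ when $g$ is ReLU, sigmoid, tanh, softplus or SiLU.

#### 3.2.2 Collective Estimator

We now allow bias and average $C\ge2$ clients. Let
$$
\mathcal E_N(C)=\inf\ \mathbb E\Big\|f-\frac1C\sum_{c=1}^C\hat f^{(c)}\Big\|^2,
$$
where the infimum is over all laws of i.i.d. sub-models. Put
$$
\eta_C(t)=\frac{1-t}{1+(C-1)t},\qquad c_0=\tfrac23(2\pi)^{-3/2}.
$$

**Theorem 3.2.** *In the setting of Sec. 3.1, the following hold.*

*(a) If all $|a_i|$ are equal, then for every $g$ and $C$,*
$$
\lim_{N\to\infty}\mathcal E_N(C)=\sum_k\gamma_k\,\eta_C(r^k).
$$

*(b) Let $g(t)=\max(t,0)$ and let $J$ be arbitrary. As $C\to\infty$, both $\liminf_N\mathcal E_N(C)$ and $\limsup_N\mathcal E_N(C)$ equal*
$$
(c_0+o(1))\Big(\frac{\theta R}{\log C}\Big)^{3/2},\qquad R=\min_{\boldsymbol\pi\in\mathcal P}\sum_jp_j\log\frac1{\pi_j}.
$$

*Both values are attained by Eq. (1) with the probabilities $\pi_j=\min(1,cb_j^2)$ that use the whole budget, and with $\omega_m=C/(1+(C-1)\boldsymbol\pi^m)$.*

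*Proof.* See Sec. A.3. ∎

#### 3.2.3 Joint Distribution

Independence is a real restriction for the weights. If the server partitions the neurons among $\lceil N/n\rceil$ clients, it recovers both $W$ and $S$ exactly. Jointly chosen sub-models could also use very large multipliers that cancel in the average, and an argument based on variance cannot exclude this. The next result allows both possibilities.

**Theorem 3.3.** *In the setting of Sec. 3.1, let $\varrho=2r/(1+r)$ if all $|a_i|$ are equal, and $\varrho=1-\frac{1-r}2\min_jb_j^2$ otherwise. For every fixed $C$,*
$$
\liminf_{N\to\infty}\ \inf_{\hat f^{(1)},\dots,\hat f^{(C)}}\Big\|f-\sum_{c=1}^C\hat f^{(c)}\Big\|^2\ \ge\ \sum_k\gamma_k\,(1-C\varrho^k)_+ ,
$$
*where the infimum is over all $C$-tuples of sub-models. For $g(t)=\max(t,0)$, the right-hand side equals*
$$
(c_0+o(1))\Big(\frac{\theta\log(1/\varrho)}{\log C}\Big)^{3/2}\qquad\text{as } C\to\infty .
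$$

*Proof.* See Sec. B. ∎

The bound holds for each realization, hence for every joint distribution. It also covers heterogeneous clients, with $r$ the largest keep ratio.

For equal magnitudes, $R=\log(1/r)$ and $\varrho\le\min(\sqrt r,2r)$. The leading constants of Theorems 3.2(b) and 3.3 then differ by a factor of at most $2^{3/2}$. This factor is below $1.6$ at $r=0.1$ and tends to 1 as $r\to0$.

### 3.3 General Weight Matrices

The obstruction does not depend on orthogonality. Let $\sigma_2$ be the second Hermite coefficient of $\sigma$, which is nonzero for ReLU. We write $\lambda_i(\cdot)$ for singular values in non-increasing order.

**Theorem 3.4.** *Let $W$ have unit rows. Assume $\|W\|_2\le M$ and $|a_i|\le M/\sqrt N$ for a fixed $M$, and $\|S\|=1$. Put*
$$
\rho=1-\sigma_2^2\,\liminf_{N}\sum_{i>n}\lambda_i\big(W^T\operatorname{diag}(a)W\big)^2,\qquad t_0=\frac1{1+2M^2/r}.
$$
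*Every asymptotically unbiased sequence has $\liminf_N\mathbb E\|\hat f-f\|^2\ge\kappa(1/\rho)-\kappa(1)$. Moreover,*
$$
\sum_kg_k^2\,\eta_C(\rho^k)\le\liminf_N\mathcal E_N(C)\le\limsup_N\mathcal E_N(C)\le\sum_kg_k^2\,\eta_C(t_0^k).
$$
*If $g(t)=\max(t,0)$ and $\rho<1$, the variance diverges and both collective bounds are $\Theta((\log C)^{-3/2})$.*

*Proof.* See Sec. A.4. ∎

For example, if also $\lambda_N(W)\ge1/M$ and $|a_i|\ge1/(M\sqrt N)$, then $\rho\le1-\sigma_2^2(1-r)M^{-6}$.

## 4 Discussion

**What can be gained.** For $g(t)=t$, the Horvitz–Thompson estimator over neurons has squared error $\Delta$. Theorem 3.1 gives the optimum $\theta\Delta$. For a ReLU layer, transmitting the single direction $L$ therefore reduces the error by a factor of about $3.75$, and no asymptotically unbiased sub-model gains more.

**A critical keep ratio.** If $g$ is GELU, then for $z\ge0$ the value $\kappa(z)$ is finite exactly when $z<2$; see Sec. A.3. For equal magnitudes, $\Delta=1/r-1$. Asymptotically unbiased sub-models of bounded variance then exist if and only if $r>\theta/(1+\theta)$. When $\sigma$ is also a normalized GELU, this threshold is about $0.217$. It lies inside the range of keep ratios used in [3].

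**The sampling exponent.** Before capping at one, the probabilities in Theorem 3.1 are proportional to the magnitudes. Those in Theorem 3.2 are proportional to their squares. Powers above one, which PriSM uses heuristically, thus arise from an optimization problem once the output is the target.

**Scope.** The lower bounds apply to each coordinate of a vector output, while the matching constructions concern one output. The input must reach the sub-model only through the sharded layer, so skip connections around that layer are not covered. We make no claim about the accuracy of the global model obtained by aggregating trained weights.

## 5 Conclusion

We studied the two estimation problems of spectral sharding for the output of a neuron that follows a wide layer with Gaussian inputs. Under the assumptions of Sec. 3.1, the formulas for the weights survive with products of inclusion probabilities in place of single ones. For a ReLU neuron, this makes the unbiased variance infinite and the collective rate logarithmic, whatever the sub-models are. We leave open the exact constant for jointly chosen sub-models and quantitative bounds at finite width.

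## A Optimal Sampling Distribution

Every sub-model is a function of $Px$ for an orthogonal projection $P$ of rank at most $n$. We denote conditional expectation given $Px$ by $E_P$.

For such a sub-model and any $\psi\in L^2$, we have $\langle\hat f,\psi\rangle=\langle\hat f,E_P\psi\rangle$. Expanding $\|\hat f-E_P\psi\|^2\ge0$ and averaging gives
$$
\mathbb E\|\hat f\|^2\ \ge\ 2\langle\mathbb E\hat f,\psi\rangle-\sup_P\|E_P\psi\|^2.\tag{2}
$$
The main task is to bound the supremum.

### A.1 Gaussian Limit

Let $z$ be a standard Gaussian vector. We call a sequence of sums $\sum_ic_iu_i(v_i^Tz)$ *diffuse* if:

- the $v_i$ are unit vectors whose Gram matrix $G$ has bounded spectral norm;
- $\|c\|_2$ is bounded and $\max_i|c_i|\to0$;
- the $u_i$ belong to a fixed finite set of centered Lipschitz functions.

**Lemma A.1.** *A fixed number of diffuse sums with a convergent covariance matrix converge jointly to a Gaussian vector. Expectations of continuous functions of polynomial growth converge as well.*

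*Proof.* A linear combination of diffuse sums is diffuse, so it suffices to treat one sum $F$. We may assume that its variance has a positive limit.

The second-order Poincaré inequality [17, Theorem 2.2] applies to a $C^2$ function $F$ of a standard Gaussian vector with $\mathbb EF^4<\infty$. It bounds the total variation distance to the Gaussian law of the same mean and variance by
$$
2\sqrt5\,\big(\mathbb E\|\nabla F\|_2^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_2^4\big)^{1/4}\big/\operatorname{Var}F ,
$$
where the Hessian is measured in spectral norm. If the $u_i$ are $C^2$ with bounded first and second derivatives, the gradient is $O(1)$ and the Hessian is $O(\max_i|c_i|)$. The distance then tends to zero.

In general, mollify and recenter the $u_i$. By Schur's inequality, every entrywise power of $G$ has norm at most $\|G\|_2$. The Hermite expansion therefore gives, for centered functions $e_i$,
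$$
\Big\|\sum_ic_ie_i(v_i^Tz)\Big\|^2\le\|G\|_2\sum_ic_i^2\|e_i\|^2 .\tag{3}
$$
Hence the mollification error is small uniformly in $N$.

Finally, $F$ is centered and $O(1)$-Lipschitz. Gaussian concentration bounds all its moments, which gives uniform integrability. ∎

**Lemma A.2.** *Let $X$ be a vector of a fixed number of diffuse sums in $x$, with identity covariance. Along a sequence of projections $P$, suppose that the Gram matrix of the functions $E_PX_j$ is at most $\operatorname{diag}(t)+o(1)$ in the semidefinite order. Then every polynomial $\psi=\sum_\alpha\psi_\alpha h_\alpha$ satisfies*
$$
\limsup_N\|E_P\psi(X)\|^2\le\sum_\alpha\psi_\alpha^2\,t^\alpha .
$$

*Proof.* Let $x'=Px+(I-P)x''$, where $x''$ is an independent copy of $x$. Then $\langle E_Pu,E_Pv\rangle=\mathbb E\,u(x)v(x')$ for all $u,v\in L^2$.

Pass to a subsequence along which the Gram matrix converges to $\Sigma$, so that $0\preceq\Sigma\preceq\operatorname{diag}(t)$. The coordinates of $X(x)$ and $X(x')$ are diffuse sums in $(x,x'')$. By Lemma A.1 they converge to two standard Gaussian vectors with cross-covariance $\Sigma$.

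Let $\psi^{(d)}$ be the symmetric tensor that represents the degree-$d$ Hermite part of $\psi$ isometrically. Wick's formula gives
$$
\|E_P\psi(X)\|^2\to\sum_d\big\langle\psi^{(d)},\Sigma^{\otimes d}\psi^{(d)}\big\rangle .
$$
The claim follows from $\Sigma^{\otimes d}\preceq\operatorname{diag}(t)^{\otimes d}$. ∎

**Arbitrary subspaces.** In the setting of Sec. 3.1, rotate $x$ so that $W=I$, and take $X=(L,Y_1,\dots,Y_J)$. The correlation of $x_i$ and $x'_{i'}$ is $P_{ii'}$. The Hermite coefficients $\varphi_d$ vanish for $d<2$, and $\sum_{i'}P_{ii'}^2=P_{ii}$. Therefore
$$
\Big\|E_P\sum_ic_i\varphi(x_i)\Big\|^2=\sum_{d\ge2}\varphi_d^2\sum_{i,i'}c_ic_{i'}P_{ii'}^d\le\sum_{i,i'}|c_ic_{i'}|P_{ii'}^2\le\sum_ic_i^2P_{ii}.
$$

Let $\pi_j$ be the average of $P_{ii}$ over group $j$, so that $\sum_j\nu_j\pi_j\le n/N$. The function $E_PL$ is odd and each $E_PY_j$ is even, so they are orthogonal. The Gram matrix is thus at most $\operatorname{diag}(1,\pi_1,\dots,\pi_J)$. By compactness and Lemma A.2, every polynomial $\psi=\sum_m\psi_m(L)h_m(Y)$ satisfies
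$$
\limsup_N\ \sup_P\|E_P\psi\|^2\le\max_{\boldsymbol\pi\in\mathcal P}\sum_m\boldsymbol\pi^m\|\psi_m\|^2.\tag{4}
$$

**Moments of the construction.** Put $\Gamma_m=\|F_m\|^2$. For a unit vector $u$, the Hermite addition formula reads
$$
h_d(u^Ty)=\sum_{|\alpha|=d}\sqrt{d!/\alpha!}\;u^\alpha h_\alpha(y).
$$
It implies
$$
\sum_m\Gamma_mt^m=\kappa\Big(1-\theta+\theta\sum_jp_jt_j\Big),\qquad t\ge0.\tag{5}
$$

Let $g$ be a polynomial, and let $U,U'$ belong to two independent clients in Eq. (1). Conditionally on the sampled sets, different groups are independent, and $L$ is uncorrelated with $U,U',Y$. Moreover,
$$
\operatorname{Var}U_j\to1,\qquad\operatorname{Cov}(U_j,Y_j)\to\sqrt{\pi_j},\qquad\operatorname{Cov}(U_j,U_j')=\frac{|\mathcal I_j\cap\mathcal I_j'|}{\pi_j\nu_jN}\to\pi_j ,
$$
the last limit being in probability. The norms $\|\hat f\|$ are uniformly bounded, and $\|\mathbb E\hat f\|^2=\mathbb E\langle\hat f,\hat f'\rangle$. Lemma A.1 now gives
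$$
\begin{aligned}
\langle\mathbb E\hat f,f\rangle&\to\sum_m\Gamma_m\,\omega_m\boldsymbol\pi^m,\\
\mathbb E\|\hat f\|^2&\to\sum_m\Gamma_m\,\omega_m^2\boldsymbol\pi^m,\\
\|\mathbb E\hat f\|^2&\to\sum_m\Gamma_m\,\omega_m^2\boldsymbol\pi^{2m}.
\end{aligned}\tag{6}
$$

**Truncation.** A superscript $[T]$ marks the objects obtained by truncating $g$ at Hermite degree $T$. By Lemma A.1,
$$
\|f\|^2\to\kappa(1),\qquad\|f-f^{[T]}\|^2\to\sum_{d>T}g_d^2 .\tag{7}
$$
Also, $\Gamma_m^{[T]}$ increases to $\Gamma_m$ as $T\to\infty$.

### A.2 Unbiased Estimator

Let $\boldsymbol\pi$ be the minimizer defining $\Delta$. First-order optimality gives
$$
\sum_jp_j\pi_j'/\pi_j^2\le\sum_jp_j/\pi_j=1+\Delta\qquad\text{for all }\boldsymbol\pi'\in\mathcal P .
$$

**Lower bound.** Take $\psi=\sum_m\boldsymbol\pi^{-m}F_m^{[T]}(L)h_m(Y)$. By Eqs. (4) and (5),
$$
\limsup_N\sup_P\|E_P\psi\|^2\le\max_{\boldsymbol\pi'\in\mathcal P}\kappa^{[T]}\Big(1-\theta+\theta\sum_jp_j\pi_j'/\pi_j^2\Big)\le\kappa^{[T]}(1+\theta\Delta).
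$$
The polynomial $\psi$ has degree at most $T$ in $(L,Y)$. Lemma A.1 and Eq. (5) therefore give $\langle f,\psi\rangle\to\kappa^{[T]}(1+\theta\Delta)$. Since the bias vanishes and $\|\psi\|$ is bounded, $\langle\mathbb E\hat f,\psi\rangle$ has the same limit.

Eq. (2) now yields $\liminf_N\mathbb E\|\hat f\|^2\ge\kappa^{[T]}(1+\theta\Delta)$. Let $T\to\infty$ and use $\mathbb E\|\hat f-f\|^2=\mathbb E\|\hat f\|^2-\kappa(1)+o(1)$.

**Upper bound.** Apply Eq. (6) to $g^{[T]}$ with $\omega_m=\boldsymbol\pi^{-m}$. The bias with respect to $f^{[T]}$ tends to zero, and $\mathbb E\|\hat f\|^2\to\kappa^{[T]}(1+\theta\Delta)$. By Eq. (7), it remains to let $T$ grow sufficiently slowly with $N$.

**Finiteness.** Suppose $\kappa(z)<\infty$ for some $z>1$. By Mehler's formula, $\sum_k|h_k(t)|^2z^{-k}$ is bounded on compact subsets of $\mathbb C$. By Cauchy–Schwarz, $\sum_kg_kh_k$ then converges locally uniformly on $\mathbb C$. Hence $g$ extends to an entire function. ∎

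### A.3 Collective Estimator

Let $t_m=\max_{\boldsymbol\pi\in\mathcal P}\boldsymbol\pi^m$. We claim that for every positive $\boldsymbol\pi\in\mathcal P$,
$$
\sum_m\Gamma_m\eta_C(t_m)\le\liminf_N\mathcal E_N(C)\le\limsup_N\mathcal E_N(C)\le\sum_m\Gamma_m\eta_C(\boldsymbol\pi^m).\tag{8}
$$
The quantity $\sqrt{\mathcal E_N(C)}$ is 1-Lipschitz in $f$. By Eq. (7), we may assume that $g$ is a polynomial.

With $\mu=\mathbb E\hat f$, the collective error equals
$$
\|f\|^2-2\langle f,\mu\rangle+\frac{C-1}C\|\mu\|^2+\frac1C\mathbb E\|\hat f\|^2 .\tag{9}
$$
Substituting Eq. (6) with $\omega_m=C/(1+(C-1)\boldsymbol\pi^m)$ gives the upper bound in Eq. (8).

For the lower bound, insert Eq. (2) into Eq. (9) and minimize over all $\mu\in L^2$:
$$
\mathcal E_N(C)\ge\|f\|^2-\frac C{C-1}\Big\|f-\frac\psi C\Big\|^2-\frac1C\sup_P\|E_P\psi\|^2 .
$$
Choose $\psi_m=CF_m/(1+(C-1)t_m)$ and apply Eq. (4). In the limit, the coefficient of $\Gamma_m$ is at least
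$$
1-\frac{C(C-1)t_m^2+Ct_m}{(1+(C-1)t_m)^2}=\eta_C(t_m).
$$
This proves Eq. (8). If all magnitudes are equal, take $J=1$. Then $t_k=r^k$ and $\Gamma_k=\gamma_k$, and part (a) follows.

**Hermite coefficients.** Put $\bar g(u)=\mathbb E\,g(Z+u)$ for a standard Gaussian $Z$, so that $g_k=\bar g^{(k)}(0)/\sqrt{k!}$. Let $q_s$ be the density of $\mathcal N(0,s)$.

For ReLU, $\bar g''=q_1$. Thus $g_k=0$ for odd $k\ge3$, and for even $k\ge2$,
$$
g_k^2=\frac{((k-3)!!)^2}{2\pi\,k!}\sim2(2\pi)^{-3/2}k^{-5/2}.
$$
Consequently,
$$
\sum_{d>u}g_d^2\sim c_0u^{-3/2}\qquad\text{as }u\to\infty.\tag{10}
$$

For GELU, $\bar g''=q_2-q_2''$. For $k\ge2$, its squared coefficients are those of ReLU multiplied by $(k+1)^22^{-k-1}$. They are of order $2^{-k}k^{-1/2}$ for even $k$, which gives the criterion used in Sec. 4.

**Lemma A.3.** *Let $g$ be ReLU. Let $\zeta_d\in[0,B]$ be random variables converging in probability to a constant $\zeta>0$. Let $\chi_C$ take values in $[0,1]$ and satisfy $1-Ct\le\chi_C(t)\le1/(Ct)$. Then, as $C\to\infty$,*
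$$
\sum_dg_d^2\ \mathbb E\,\chi_C(e^{-d\zeta_d})\sim c_0(\zeta/\log C)^{3/2}.
$$

*Proof.* Put $d_0=(\log C)/\zeta$ and fix a small $\varepsilon>0$. We split the sum into four ranges and use Eq. (10).

- For $d\le(\log C)/(2B)$, the expectation is at most $C^{-1/2}$, which is negligible.
- For $(\log C)/(2B)<d\le(1-\varepsilon)d_0$, it tends to 0 uniformly. The total weight of this range is $O(d_0^{-3/2})$.
- The range $|d-d_0|<\varepsilon d_0$ has total weight $(O(\varepsilon)+o(1))\,d_0^{-3/2}$.
- For $d\ge(1+\varepsilon)d_0$, the expectation tends to 1 uniformly. The total weight is asymptotic to $c_0((1+\varepsilon)d_0)^{-3/2}$.

Letting $\varepsilon\to0$ finishes the proof. ∎

Both $\eta_C(t)$ and $(1-Ct)_+$ are admissible choices of $\chi_C$.

**Proof of part (b).** By Eq. (5), $\Gamma_m=\sum_dg_d^2\Pr(m^{(d)}=m)$. Here $m^{(d)}$ counts the outcomes of $d$ independent trials. Each trial selects group $j$ with probability $\theta p_j$, and no group with probability $1-\theta$. In particular, $m^{(d)}/d\to\theta p$ in probability.

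For $y\ge0$, define
$$
\mathcal R(y)=\inf_{\boldsymbol\pi\in\mathcal P,\ \boldsymbol\pi>0}\ \sum_jy_j\log(1/\pi_j).
$$
This function is concave and homogeneous, and $0\le\mathcal R(y)\le\|y\|_1\log(1/r)$. It is therefore continuous at the interior point $\theta p$, where it equals $\theta R>0$. Also, $t_m=e^{-\mathcal R(m)}$.

Apply Lemma A.3 to the left side of Eq. (8) with $\zeta_d=\mathcal R(m^{(d)}/d)$. For the right side, take the minimizer $\boldsymbol\pi$ defining $R$ and $\zeta_d=d^{-1}\sum_jm_j^{(d)}\log(1/\pi_j)$. In both cases $\zeta=\theta R$. The optimality conditions for $R$ give $\pi_j=\min(1,cp_j/\nu_j)=\min(1,cb_j^2)$. ∎

### A.4 General Weight Matrices

The sum $S$ is diffuse, so the truncation argument applies as before.

**Lower bounds.** Let $H=W^T\operatorname{diag}(a)W$. The degree-two Hermite part of $S$ is $\sigma_2(x^THx-\operatorname{tr}H)/\sqrt2$. The operator $E_P$ preserves Hermite degrees and replaces $H$ by $PHP$. By the Eckart–Young theorem,
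$$
1-\|E_PS\|^2=\|S-E_PS\|^2\ge\sigma_2^2\|H-PHP\|_F^2\ge\sigma_2^2\sum_{i>n}\lambda_i(H)^2 .
$$
Note that $\rho\ge r>0$, because $\sigma_2^2\|H\|_F^2\le1$.

Lemma A.2 with $X=S$ shows that every polynomial $\psi=\sum_k\psi_kh_k(S)$ satisfies
$$
\limsup_N\sup_P\|E_P\psi\|^2\le\sum_k\psi_k^2\rho^k .
$$
Use this in place of Eq. (4). For $k\le T$, take $\psi_k=\rho^{-k}g_k$ in Sec. A.2 and $\psi_k=Cg_k/(1+(C-1)\rho^k)$ in Sec. A.3. This gives the two lower bounds.

**Upper bound.** Keep each neuron independently with probability $r/2$, and let $z_i$ be the indicators. If more than $n$ neurons are kept, which has probability $o(1)$, output zero. Put
$$
u_i=a_i(2z_i/r-1),\qquad\hat S=S+\sum_iu_i\sigma(w_i^Tx).
$$
The sum $\hat S$ involves only the kept neurons.

Let $\Sigma$ be the covariance matrix of the activations $\sigma(w_i^Tx)$. It has unit diagonal, and $\|\Sigma\|_2\le M^2$ by Eq. (3). The $u_i$ are independent, centered and $O(N^{-1/2})$. For an independent copy $u'$, the variables $a^T\Sigma u$, $u^T\Sigma u'$ and $u^T\Sigma u$ therefore have variance $O(1/N)$. Their means are $0$, $0$ and $(2/r-1)\|a\|_2^2$.

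Pass to a subsequence on which the last mean converges to $v$, and set $t=1/(1+v)\ge t_0$. For $U=\sqrt t\,\hat S$, we have in probability
$$
\operatorname{Var}U\to1,\qquad\operatorname{Cov}(U,S)\to\sqrt t,\qquad\operatorname{Cov}(U,U')\to t .
$$
Hence $\hat f=\sum_k\omega_kt^{k/2}g_kh_k(U)$ satisfies Eq. (6) with $(g_k^2,t^k)$ in place of $(\Gamma_m,\boldsymbol\pi^m)$. With $\omega_k=C/(1+(C-1)t^k)$, its collective error tends to
$$
\sum_kg_k^2\eta_C(t^k)\le\sum_kg_k^2\eta_C(t_0^k).
$$
The claims for ReLU follow from its Hermite coefficients and Lemma A.3. ∎

## B Jointly Chosen Sub-Models

We construct a polynomial of small norm that has almost the same inner products with the sub-models as $f$. The idea of using polynomials that vanish on the relevant subspaces is classical apolarity [18]. The work lies in controlling the norm.

As before, let $W=I$. In this section $Y=\sum_ia_i\varphi(x_i)$, and $V_c$ is the range of the projection used by client $c$. All $O(\cdot)$ and $o(1)$ terms are uniform in these subspaces.

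**Reduction to polynomials.** The distance from $f$ to a set is 1-Lipschitz in $f$. By Eq. (7), we may assume that $g$ is a polynomial.

Next, replace $\varphi$ by an even polynomial of mean 0 and variance 1 that is close to it in $L^2$. By the central limit theorem for independent summands, $L$ and the old and new $Y$ converge jointly to Gaussians, with all moments. The correlation of the last two is close to one. Thus $f$ changes arbitrarily little in the limit, and the $\gamma_k$ do not change.

We now have a finite expansion
$$
f=\sum_{k,l}c_{kl}\,h_l(L)h_k(Y),\qquad\sum_lc_{kl}^2=\gamma_k .
$$

**Change of basis.** Identify the Hermite polynomial $h_\alpha(x)$ with the monomial $\xi^\alpha/\sqrt{\alpha!}$. We use three standard properties of this Bargmann–Fock representation.

- Multiplication by $\xi_i$ is adjoint to $\partial_i$, and multiplication by $x_i$ becomes $\xi_i+\partial_i$.
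- Products of functions of disjoint variables correspond to products.
- $E_P$ becomes the substitution $\xi\mapsto P\xi$.

By the last property, a polynomial in $\xi$ that vanishes on $V_1\cup\dots\cup V_C$ is orthogonal to all sub-models on these subspaces.

The function $\varphi$ corresponds to an even polynomial $\phi(\xi)$ without constant term. Put $\tau(\xi)=\phi(\xi)/\xi$. This polynomial is odd, and
$$
\|\tau\|^2=\sum_{d\ge2}\varphi_d^2/d\le\tfrac12 .
$$

Define
$$
e_k=\sqrt{k!}\sum_{|K|=k}\ \prod_{i\in K}a_i\phi(\xi_i).
$$
Then $\|e_k-h_k(Y)\|\to0$; cf. [19]. Indeed, Newton's identities express $e_k$ as a fixed polynomial in the power sums of the variables $a_i\varphi(x_i)$. The first power sum is $Y$. In every $L^q$ with $q<\infty$, the second tends to 1 and the higher ones tend to 0. At these limiting values, the polynomial equals $h_k(Y)$.

**An interpolating polynomial.** Write $\xi_A=\prod_{i\in A}\xi_i$. For each $j\ge0$, let $Q$ be the orthogonal projection onto the span of the vectors $(\xi_A)_{|A|=j}$ with $\xi\in\bigcup_cV_c$. Each subspace contributes at most the dimension of the homogeneous polynomials of degree $j$ in $n$ variables. Hence
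$$
\sum_{|A|=|B|=j}Q_{AB}^2=\operatorname{rank}Q\le C\binom{n+j-1}j=(1+o(1))\,C\,\frac{(rN)^j}{j!}.\tag{11}
$$

Take parameters $s_i\in[0,1]$ and $t_i\in(0,\frac12]$, to be chosen below. For disjoint sets $B,D$, let
$$
\Psi_{B,D}=\prod_{i\in B}s_ia_i\tau(\xi_i)\prod_{i\in D}(1-s_i)a_i\phi(\xi_i).
$$
Expanding $1=s_i+(1-s_i)$ in each factor of $e_k$ shows that $e_k=\sqrt{k!}\sum_{|B|+|D|=k}\xi_B\Psi_{B,D}$. Define
$$
y_k=\sqrt{k!}\sum_{|B|+|D|=k}\ \sum_{|A|=|B|}Q_{AB}\,\xi_A\Psi_{B,D}.
$$
On $\bigcup_cV_c$ we have $\sum_AQ_{AB}\xi_A=\xi_B$. Therefore $y_k=e_k$ on this union.

We will repeatedly use the following *counting bound*. Consider a sum indexed by tuples of a bounded number of sets of bounded size. Suppose that each term is a scalar times a product, over the union of its sets, of univariate polynomials without constant term from a fixed finite list. Terms with different unions are orthogonal, and each union occurs $O(1)$ times. The squared norm of the sum is then at most a constant times the sum of the squared scalars.

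**Norm of $y_k$.** A term with $|B|=j$ has scalar $O(N^{-k/2})Q_{AB}$. Given $A$ and $B$, only $O(N^{k-j-1})$ sets $D$ meet $A$. By Eq. (11) and the counting bound, the terms with $A\cap D\ne\emptyset$ have total squared norm $O(1/N)$. We discard them in this estimate.

Each remaining term is odd in the variables of $A\triangle B$. In the variables of $(A\cap B)\cup D$ it is even and has no constant term. Call this pair of sets its *pattern*. Terms with different patterns are orthogonal.

Within a pattern, a term is specified by assigning each odd index to $A\setminus B$ or $B\setminus A$, and each even index to $A\cap B$ or $D$. The weights
$$
w=2^{-|A\triangle B|}\prod_{i\in A\cap B}t_i\prod_{i\in D}(1-t_i)
$$
therefore sum to at most one within each pattern. By Cauchy–Schwarz, the squared norm of the sum is at most $\sum\|\text{term}\|^2/w$.

Let $u=|B\setminus A|$, so that $|A\triangle B|=2u$. The $u$ unpaired factors $\tau$ contribute at most $2^{-u}$ to the squared norm, and the odd indices contribute $4^u$ to $1/w$. Since $2^u\le\prod_{i\in B\setminus A}t_i^{-1}$, we get
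$$
\frac{\|\xi_A\Psi_{B,D}\|^2}w\le\prod_{i\in B}\frac{s_i^2a_i^2}{t_i}\prod_{i\in D}\frac{(1-s_i)^2a_i^2}{1-t_i}.
$$
Set
$$
\alpha=N\max_i\frac{s_i^2a_i^2}{t_i},\qquad\beta=\sum_i\frac{(1-s_i)^2a_i^2}{1-t_i}.
$$
The first product is at most $(\alpha/N)^j$. The second, summed over $D$, is at most $\beta^{k-j}/(k-j)!$. With Eq. (11), this yields
$$
\|y_k\|^2\le C\sum_j\binom kj(r\alpha)^j\beta^{k-j}+o(1)=C(r\alpha+\beta)^k+o(1).\tag{12}
$$

For equal magnitudes, choose $t_i=\frac12$ and $s_i=1/(1+r)$. Then $\alpha=2/(1+r)^2$ and $\beta=2r^2/(1+r)^2$. Otherwise, let $b=\min_jb_j$ and choose $s_i=t_i=b^2/(2Na_i^2)$. Then $\alpha=b^2/2$ and $\beta=1-b^2/2$. In both cases $r\alpha+\beta=\varrho$.

A pattern also determines $k$, which is the number of even indices plus half the number of odd ones. Hence for $k\ne k'$, either of $y_k,e_k$ has inner product $o(1)$ with either of $y_{k'},e_{k'}$.

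**The linear part.** Let $\ell=\sum_ia_i\xi_i$ and $\partial=\sum_ia_i\partial_i$. We claim that $\|\partial y_k\|^2=O(1/N)$. Apply the product rule, and use the counting bound on each of three kinds of terms.

1. The derivative removes a factor of $\xi_A$. This gives $\xi_{A'}\Psi_{B,D}$ with coefficient $\sum_{i\notin A'}a_iQ_{A'\cup\{i\},B}$. For fixed $A'$, the squares of these coefficients sum over $B$ to at most $\|a\|_2^2=1$, because $Q$ is a contraction. There are $O(N^{k-1})$ pairs $(A',D)$, and the squared scalar in $\Psi_{B,D}$ is $O(N^{-k})$.

2. The derivative acts on $\tau(\xi_i)$, and we take the constant term $\tau'(0)$. This gives $\xi_A\Psi_{B',D}$ with coefficient $\tau'(0)\sum_{i\notin B'\cup D}s_ia_i^2Q_{A,B'\cup\{i\}}$. For fixed $(B',D)$, the squares sum over $A$ to $O(\sum_ia_i^4)=O(1/N)$. There are $O(N^{k-1})$ such pairs, and the squared scalar in $\Psi_{B',D}$ is $O(N^{1-k})$.

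3. A factor $\tau$ or $\phi$ is replaced by $\tau'-\tau'(0)$ or $\phi'$, neither of which has a constant term. The scalar is $O(N^{-(k+1)/2})Q_{AB}$. The squares sum to $O(N^{-k-1}\cdot N^j\cdot N^{k-j})$.

Each kind contributes $O(1/N)$, which proves the claim. We used only that $Q$ is an orthogonal projection, so the choice $Q=I$ also gives $\|\partial e_k\|\to0$.

Multiplication by $\ell$ is adjoint to $\partial$, and $\partial\ell-\ell\partial=1$. Both operators have norm $O(1)$ on polynomials of bounded degree. For any $y,y'$ among the $y_k$ and $e_k$, commuting the derivatives to the right gives
$$
\langle\ell^ly,\ell^{l'}y'\rangle=l!\,\delta_{ll'}\langle y,y'\rangle+o(1).\tag{13}
$$
Multiplication by $\sqrt{l!}\,h_l(L)$ is the operator $\sum_i\binom li\ell^{l-i}\partial^i$. It follows that $\|f-\tilde f\|\to0$, where
$$
\tilde f=\sum_{k,l}c_{kl}\,\ell^le_k/\sqrt{l!}.
$$

**Completing the proof.** Obtain $y$ from $\tilde f$ by replacing $e_k$ with $y_k$ whenever $C\varrho^k<1$. By Eqs. (12) and (13) and the asymptotic orthogonality across $k$,
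$$
\|y\|^2\le\sum_k\gamma_k\min(1,C\varrho^k)+o(1).
$$

The difference $\tilde f-y$ vanishes on $\bigcup_cV_c$. Thus $\tilde f$ and $y$ have the same orthogonal projection onto the closed span of all sub-models on these subspaces. The squared distance from $\tilde f$ to that span is at least
$$
\|\tilde f\|^2-\|y\|^2\ge\sum_k\gamma_k(1-C\varrho^k)_+-o(1).
$$
Since $\|f-\tilde f\|\to0$, this proves the inequality of Theorem 3.3.

For ReLU, note that $\gamma_k=\sum_dg_d^2\Pr(\operatorname{Bin}(d,\theta)=k)$. Lemma A.3 with $\chi_C(t)=(1-Ct)_+$ and $\zeta_d=d^{-1}\operatorname{Bin}(d,\theta)\log(1/\varrho)$ gives the stated asymptotics. ∎
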